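# Exact oracle complexity of universal first-order methods for relatively strongly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far convergence rate estimates for relatively $\mu$-strongly convex problems can be improved. Complexity is taken in the worst case over all dimensions, feasible sets and prox functions. Methods may be randomized and know the prox function completely.

Smoothness is described by an arbitrary concave modulus of the Bregman divergence, which covers relatively smooth, relatively Hölder and inexactly smooth functionals. For every modulus and every number $N$ of oracle calls, we find the minimax error of the best generated point exactly. One universal method attains all these values, given only $\mu$ and a bound on the initial gap.

For the $(\delta,L,V,\mu)$-oracle with initial divergence at most $R^2$, the minimax error is $\delta+\mu R^2/((1-\mu/L)^{-N}-1)$. For functionals that are both $L$-relatively smooth and $M$-relatively Lipschitz-continuous, the complexity of reaching accuracy $\varepsilon$ is asymptotic to $\frac{2M^2}{\mu\varepsilon}$ if $L\varepsilon\ge 2M^2$, and to $\frac L\mu\big(1+\ln\frac{2M^2}{L\varepsilon}\big)$ otherwise, as $L/\mu$ and $M^2/(\mu\varepsilon)$ tend to infinity. The lower bounds use a specially constructed prox function in dimension at least exponential in $N$.

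**Keywords:** lower complexity bound, universal method, relatively strongly convex functional, relatively smooth functional, relatively Lipschitz-continuous functional, inexact oracle

## 1. Introduction

Relative smoothness, strong convexity and Lipschitz continuity replace the squared norm in the classical assumptions by a Bregman divergence [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018; Lu, 2019]. The resulting estimates depend on neither the dimension nor the prox function.

In [Savchuk et al., 2022], the universal approach of [Nesterov, 2015] was applied to relatively strongly convex problems. That paper gives $O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$ iterations for relatively Lipschitz-continuous functionals, a linear rate for relatively smooth ones, and an extension to an inexact oracle. It describes its estimates as optimal up to a constant factor, but proves no lower bound. The logarithm is known to be removable: mirror descent with decreasing steps has error at most $\frac{2M^2}{\mu(N+1)}$ [Lu, 2019]. More recent methods adapt to both classes when the optimal value is known [Kunstner et al., 2026], or accelerate under an additional condition on the prox function [Scieur, 2026].

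Less is known about lower bounds. Euclidean examples give $\Omega(M^2/(\mu\varepsilon))$ and $\Omega(\sqrt{L/\mu}\,\ln\frac1\varepsilon)$ [Nemirovski, Yudin, 1983], and exact results exist for smooth Euclidean problems [Drori, Taylor, 2022]. The closest works in the relative setting treat $\mu=0$. In [Dragomir et al., 2022], the Bregman gradient method is shown to be optimal up to a factor of about two among methods satisfying a span condition. In [Aguirre, Ostrovskii, 2026], the bound $\frac{L}{4(N+1)}$ is proved for all deterministic methods and the entropy prox function, which leaves a logarithmic gap. We know of no published matching lower bound for relatively smooth or relatively Hölder problems with $\mu>0$, or of one with a sharp constant for the relatively Lipschitz case.

Section 2 describes the oracle model. Section 3 treats an arbitrary modulus of smoothness, Section 4 the inexact oracle, and Section 5 relatively Lipschitz-continuous functionals. Section 6 concerns the symmetry of the divergence and functional constraints. The proofs of the theorems are in the appendices.

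The contributions are the following. All lower bounds are for the worst dimension and prox function.

- We find the exact minimax error for every concave modulus and every $N$. A single method attains it for all moduli, so ignorance of the smoothness class costs nothing.
- We find the exact minimax error for the $(\delta,L,V,\mu)$-oracle.
- We find the complexity, with its asymptotically sharp constant, of problems that are both relatively Lipschitz-continuous and relatively smooth.
- We show that the constant $2$ in the relatively Lipschitz case can be lowered whenever the divergence has a positive symmetry coefficient.

## 2. Basic definitions and notations

We consider the problem
$$\min_{x\in Q}f(x),\tag{1}$$
where $Q\subset\mathbb R^n$ is compact and convex. The convex functional $f$ attains its minimum $f_*$ at $x_*$, and $\nabla f(x)$ is the subgradient returned by the oracle. Compactness serves only to make the auxiliary problems solvable. For a convex function $F$, put
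$$D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$
The prox function $d$ is convex and continuously differentiable, and $V=D_d$. Throughout, $\mu>0$. The functional $f$ is *relatively $\mu$-strongly convex* if
$$D_f(y,x)\ge\mu V(y,x)\quad\forall x,y\in Q.\tag{2}$$
It is *$L$-relatively smooth* if $D_f\le LV$. It is *$M$-relatively Lipschitz-continuous* if
$$\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}\quad\forall x,y\in Q.\tag{3}$$

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing, nonconstant function $\omega:[0,\infty)\to[0,\infty)$. The functional $f$ *has modulus $\omega$* if
$$\mu V(y,x)\le D_f(y,x)\le\mu V(y,x)+\omega(V(y,x))\quad\forall x,y\in Q.\tag{4}$$

The universal methods of [Savchuk et al., 2022] rely on inequalities $D_f\le LV+\delta$ for various pairs $(L,\delta)$. Definition 1 records all such pairs at once, through the lower envelope of the lines $(L-\mu)t+\delta$.

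**Definition 2.** An *$N$-step method* knows $Q$, $d$, a point $x_0\in Q$ and the parameters of the class. It queries $(f,\nabla f)$ at adaptively chosen points $y_1,\dots,y_N\in Q$, and then names a point $y_{N+1}\in Q$. Randomization and unlimited computation are allowed. Its *error* is $\min_i f(y_i)-f_*$. The *minimax error* of a class is
$$\operatorname{Risk}_N=\sup_{n,\,Q,\,d,\,x_0}\ \inf_{\text{method}}\ \sup_f\ \mathbb E\Big[\min_{1\le i\le N+1}f(y_i)-f_*\Big].$$

The best-point criterion is also used in Theorems 1–5 of [Savchuk et al., 2022]. A lower bound for it applies in particular to the last point.

We use the three-point inequality [Chen, Teboulle, 1993] in the following form.

**Lemma 1.** *Let $\lambda>0$, let $F-\lambda d$ be convex on $Q$, and let $z$ minimize $F$ on $Q$. Then $F(x)\ge F(z)+\lambda V(x,z)$ for all $x\in Q$.*

Indeed, the directional derivative satisfies
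$$0\le F'(z;x-z)\le(F-\lambda d)(x)-(F-\lambda d)(z)+\lambda\langle\nabla d(z),x-z\rangle .$$

## 3. Exact complexity of universal methods for relatively strongly convex functions

In this section the initial condition is
$$f(x_0)-f_*+\mu V(x_*,x_0)\le\Delta.\tag{5}$$
The following method maintains a lower bound $b_k$ on $f_*$ and makes one oracle call per iteration.

> **Algorithm 1.** Universal method with an aggregated lower model
>
> **Require:** $x_0\in Q$, $\mu>0$, $\Delta\in(0,\infty]$.
>
> 1: Set $k=0$, $b_0=f(x_0)-\Delta$.
>
> 2: Set $\ell_k(x)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle$.
>
> 3: Find $x_{k+1}\in\arg\min\{\ell_k(x)+\mu V(x,x_k):\ x\in Q,\ \ell_k(x)\ge b_k\}$, and let $b_{k+1}$ be the minimal value.
>
> 4: Set $k=k+1$ and go to item 2.

The idea of this method is not new. It is a Bregman form of the aggregation of two lower models used in [Teo et al., 2010; Drusvyatskiy, Fazel, Roy, 2018], and it is related by duality to the conditional gradient method [Bach, 2015]. Our main result is that no method has a better guarantee, for any modulus.

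For $\omega(0)<\Delta<\infty$, define
$$u_0=\Delta,\qquad \mu w_k+\omega(w_k)=u_{k-1},\qquad u_k=\omega(w_k),\qquad k\ge1.\tag{6}$$
By induction, $w_k>0$ is uniquely determined and $\omega(0)<u_k<u_{k-1}$.

**Theorem 1.** *Let $\omega$ be a modulus, $\omega(0)<\Delta<\infty$ and $N\ge1$. For the class defined by (4) and (5),*
$$\operatorname{Risk}_N=u_N .$$
*More precisely, the following statements hold.*

1. *On every problem of the class, Algorithm 1 gives $\min_{0\le i\le N}f(x_i)-f_*\le u_N$.*
2. *For every $\eta>0$ there are a simplex $Q$, an analytic strictly convex prox function $d$, a point $x_0$, and a finite family of continuously differentiable functionals of the class, with the following property. On a uniformly random member of the family, every $N$-step method has error at least $u_N-\eta$ with probability at least $1-\eta$. In addition, $\mu V(x,x_0)\le(1+\eta)(u_0-u_N)$ for all $x\in Q$.*

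The hard problems are constructed in Appendix A, and the proof of Theorem 1 is given in Appendix B.

**Remark 1.** Consider the relatively Hölder case $\omega(t)=Ht^\nu$, $0<\nu<1$, and put $r=(1-\nu)/\nu$. Then (6) becomes $u_{k-1}=u_k+\mu(u_k/H)^{1/\nu}$. Hence $u_k\to0$ and $u_k^{-r}-u_{k-1}^{-r}\to r\mu H^{-1/\nu}$. As $\varepsilon\to0$ with the other parameters fixed, the necessary and sufficient number of oracle calls is therefore
$$(1+o(1))\,\frac{\nu}{1-\nu}\,\frac{H^{1/\nu}}{\mu\,\varepsilon^{(1-\nu)/\nu}} .$$

**Remark 2.** All our lower bounds remain valid if $f_*$ is known, if the oracle reveals $f$ in an infinitesimal neighbourhood of the query, and if each step consists of a fixed number of parallel queries. This is explained after Lemma 5.

## 4. Exact complexity for the inexact oracle

Following [Savchuk et al., 2022], which extends [Devolder, Glineur, Nesterov, 2013], a $(\delta,L,V,\mu)$-oracle returns a pair $(f_\delta(x),g_\delta(x))$ such that
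$$\mu V(y,x)\le f(y)-f_\delta(x)-\langle g_\delta(x),y-x\rangle\le LV(y,x)+\delta\quad\forall y\in Q.\tag{7}$$
In this section Definition 2 is used with this oracle, and the inner supremum is also taken over admissible oracles.

**Theorem 2.** *Let $L>\mu$, $\delta\ge0$, $R>0$ and $N\ge1$. For problems with the oracle (7) and $V(x_*,x_0)\le R^2$,*
$$\operatorname{Risk}_N=\delta+\frac{\mu R^2}{(1-\mu/L)^{-N}-1}.\tag{8}$$
*The lower bound holds even for oracles that return exact values and gradients of differentiable functionals.*

The proof of Theorem 2 is given in Appendix C.

The upper bound is the known analysis of the Bregman gradient method [Lu, Freund, Nesterov, 2018, Theorem 3.1]; see [Stonyakin et al., 2021] for inexact models. The lower bound shows that it cannot be improved for any $N$.

**Remark 3.** With $L_i=L$ and $\delta_i=\delta$, Theorem 5 of [Savchuk et al., 2022] gives $L(1-\mu/L)^NR^2+2\delta$. By (8), the ratio $1-\mu/L$ is best possible, even if a larger accumulation of the inexactness is accepted. Only the coefficients of the two terms can be reduced.

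## 5. Relatively Lipschitz-continuous and relatively smooth problems

Let $\mu<L\le\infty$. We consider $L$-relatively smooth functionals satisfying (2) and (3), with no initial condition. The value $L=\infty$ means that smoothness is not assumed. Let $\mathcal N(\varepsilon)$ be the least $N$ with $\operatorname{Risk}_N\le\varepsilon$, and put
$$T(\varepsilon)=\begin{cases}\dfrac{2M^2}{\mu\varepsilon},& L\varepsilon\ge2M^2,\\[3mm] \dfrac L\mu\Big(1+\ln\dfrac{2M^2}{L\varepsilon}\Big),& L\varepsilon<2M^2.\end{cases}\tag{9}$$

**Theorem 3.** *For every $\varepsilon>0$,*
$$(1-24\theta)\,T(\varepsilon)\le\mathcal N(\varepsilon)\le\lceil T(\varepsilon)\rceil,\qquad\text{where }\ \theta=\max\Big\{\frac\mu L,\frac{\mu\varepsilon}{M^2}\Big\}^{1/4}.$$
*The upper bound is attained by Algorithm 1 with $\Delta=\infty$, which uses none of $M$, $L$, $\varepsilon$.*

The proof of Theorem 3 is given in Appendix D.

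Thus $\mathcal N(\varepsilon)/T(\varepsilon)\to1$ as $\theta\to0$, uniformly in the parameters. In this limit, relative smoothness does not improve even the leading constant as long as $\varepsilon\ge2M^2/L$. Beyond that accuracy the two assumptions together still allow no acceleration.

## 6. Symmetric divergences and problems with functional constraints

For the Euclidean prox function, the averaged subgradient method reaches the asymptotic constant $\pi^2/8<2$ [Zhu, Zhang, Xia, 2026]. So Theorem 3 cannot be proved with Euclidean examples. The next result shows that any positive symmetry coefficient, in the sense of [Bauschke, Bolte, Teboulle, 2017], lowers the constant.

**Theorem 4.** *Let $0\le\alpha\le1$ and $V(x,y)\ge\alpha V(y,x)$ for all $x,y\in Q$. Let $f$ satisfy (2) and (3), and let $0<\varepsilon\le M^2/(4\mu)$. Then mirror descent, with steps depending on $\alpha,\mu,M,\varepsilon$, generates a point with $f(x)-f_*\le\varepsilon$ after at most*
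$$1+\frac{2(1+2\alpha)}{(1+\alpha)^2}\,\frac{M^2}{\mu\varepsilon}$$
*oracle calls.*

The proof of Theorem 4 is given in Appendix E.

**Remark 4.** Add to (1) a feasible constraint $g(x)\le0$, where $g$ also satisfies (2) and (3), as in Section 6 of [Savchuk et al., 2022]. An $\varepsilon$-solution is a point with $f(x)-f_*\le\varepsilon$ and $g(x)\le\varepsilon$. The worst-case complexity of generating one is $(2+o(1))M^2/(\mu\varepsilon)$ as $\mu\varepsilon/M^2\to0$. This is also proved in Appendix E.

## 7. Conclusions

Among estimates valid for all dimensions and prox functions, the limit of improvement is given exactly by (6) for every concave modulus and by (8) for the inexact oracle. For relatively Lipschitz-continuous problems it is given asymptotically by (9). Algorithm 1 attains (6) and (9) without knowing the smoothness class.

Our examples have dimension at least exponential in $N$, and their prox function depends on $N$ and on the class. The results therefore do not exclude faster methods in moderate dimension or for a particular prox function. We also do not determine the sharp constant for a fixed symmetry coefficient $\alpha>0$.

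## References

*Aguirre J. M., Ostrovskii D. M.* Entropy-smooth convex optimization cannot be accelerated // arXiv:2607.27476. — 2026.

*Bach F.* Duality between subgradient and conditional gradient methods // SIAM Journal on Optimization. — 2015. — Vol. 25, No. 1. — P. 115–129.

*Bauschke H. H., Bolte J., Teboulle M.* A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications // Mathematics of Operations Research. — 2017. — Vol. 42, No. 2. — P. 330–348.

*Chen G., Teboulle M.* Convergence analysis of a proximal-like minimization algorithm using Bregman functions // SIAM Journal on Optimization. — 1993. — Vol. 3, No. 3. — P. 538–543.

*Devolder O., Glineur F., Nesterov Yu.* First-order methods with inexact oracle: the strongly convex case // CORE Discussion Paper 2013016. — 2013.

*Diakonikolas J., Guzmán C.* Lower bounds for parallel and randomized convex optimization // Journal of Machine Learning Research. — 2020. — Vol. 21.

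*Dragomir R. A., Taylor A. B., d'Aspremont A., Bolte J.* Optimal complexity and certification of Bregman first-order methods // Mathematical Programming. — 2022. — Vol. 194. — P. 41–83.

*Drori Y., Taylor A.* On the oracle complexity of smooth strongly convex minimization // Journal of Complexity. — 2022. — Vol. 68.

*Drusvyatskiy D., Fazel M., Roy S.* An optimal first order method based on optimal quadratic averaging // SIAM Journal on Optimization. — 2018. — Vol. 28, No. 1. — P. 251–271.

*Hoda S., Gilpin A., Peña J., Sandholm T.* Smoothing techniques for computing Nash equilibria of sequential games // Mathematics of Operations Research. — 2010. — Vol. 35, No. 2. — P. 494–512.

*Kunstner F., D'Orazio R., Portella V. S., Taylor A.* Mirror Polyak and a primal-dual lifting // arXiv:2608.17252. — 2026.

*Lu H.* Relative continuity for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent // INFORMS Journal on Optimization. — 2019. — Vol. 1, No. 4. — P. 288–303.

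*Lu H., Freund R., Nesterov Yu.* Relatively smooth convex optimization by first-order methods, and applications // SIAM Journal on Optimization. — 2018. — Vol. 28, No. 1. — P. 333–354.

*Nemirovski A. S., Yudin D. B.* Problem complexity and method efficiency in optimization. — Wiley, 1983.

*Nesterov Yu.* Universal gradient methods for convex optimization problems // Mathematical Programming. — 2015. — Vol. 152. — P. 381–404.

*Savchuk O. S., Titov A. A., Stonyakin F. S., Alkousa M. S.* Adaptive first-order methods for relatively strongly convex optimization problems // Computer Research and Modeling. — 2022. — Vol. 14, No. 2. — P. 445–472.

*Scieur D.* ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization // arXiv:2609.38741. — 2026.

*Stonyakin F. et al.* Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model // Optimization Methods and Software. — 2021. — arXiv:2001.09013.

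*Teo C. H., Vishwanathan S. V. N., Smola A., Le Q. V.* Bundle methods for regularized risk minimization // Journal of Machine Learning Research. — 2010. — Vol. 11. — P. 311–365.

*Woodworth B., Srebro N.* Tight complexity bounds for optimizing composite objectives // Advances in Neural Information Processing Systems 29. — 2016.

*Zhu Z., Zhang Y., Xia Y.* Minimax strong duality and sharp convex-hull limits for the projected subgradient method // arXiv:2611.36204. — 2026.

## Appendix A. The family of hard problems

The objective hides a path in a tree and reveals one edge per query. The prox function is the same for all paths. It is almost affine along each path, yet it dominates the curvature of every objective with an almost optimal constant.

Revealing random hidden data one piece at a time is a standard device [Nemirovski, Yudin, 1983; Woodworth, Srebro, 2016; Diakonikolas, Guzmán, 2020]. Prox functions built from perspectives over a tree appear, for another purpose, in [Hoda et al., 2010].

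Fix integers $N\ge1$, $B\ge2$ and numbers $\theta,\gamma\in(0,1)$. Put
$$\Lambda=1+\ln(1+1/\gamma),\qquad \psi(t)=\frac{(t+\gamma)\ln(1+t/\gamma)-t}{\Lambda}.$$
Then $\psi(0)=\psi'(0)=0$, $\psi'(1)=1-1/\Lambda$ and $\psi''(t)=1/(\Lambda(t+\gamma))$. Let
$$\varphi(t)=0\ \ (t\le\gamma),\qquad\varphi(t)=D_\psi(t,\gamma)\ \ (t\ge\gamma),\qquad\rho(t)=\varphi(t)-t .$$
The function $\varphi$ is convex and continuously differentiable, with $\varphi'=\max\{0,\psi'-\psi'(\gamma)\}$.

**Lemma 2.** *For $t,s\in[0,1]$:*

(a) $\max\{0,\,t-6/\Lambda\}\le\varphi(t)\le\psi(t)\le(1-1/\Lambda)\,t$;

(b) $D_\varphi(t,s)\le D_\psi(t,s)$ *and* $D_\varphi(t,s)\le(1-1/\Lambda)\,t+s/\Lambda$;

(c) $|\rho(t)-\rho(s)|\le6\sqrt{D_\psi(t,s)/\Lambda}$.

*Proof.* Using $\ln z\le2(\sqrt z-1)$, we get
$$0\le-\rho'(t)\le1-\psi'(t)+\psi'(\gamma)=\frac1\Lambda\Big(1+\ln2+\ln\frac{1+\gamma}{t+\gamma}\Big)\le\frac{3}{\Lambda\sqrt{t+\gamma}} .$$
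Hence
$$|\rho(t)-\rho(s)|\le\frac6\Lambda\,\big|\sqrt{t+\gamma}-\sqrt{s+\gamma}\big|.\tag{10}$$
Taking $s=0$ gives $\varphi(t)\ge t-6/\Lambda$. The rest of (a) follows from $0\le\varphi'\le\psi'\le1-1/\Lambda$.

The first part of (b) holds because $\psi-\varphi$ is convex. For the second part,
$$D_\varphi(t,s)\le\varphi(t)+s\varphi'(s)-\varphi(s)=\varphi(t)+\int_0^s r\varphi''(r)\,dr\le\varphi(t)+s/\Lambda .$$
Finally, the same bound on the logarithm gives
$$\Lambda D_\psi(t,s)=(t+\gamma)\ln\frac{t+\gamma}{s+\gamma}-t+s\ge\big(\sqrt{t+\gamma}-\sqrt{s+\gamma}\big)^2 .$$
Together with (10), this proves (c). □

Let $Q$ be the standard simplex in dimension $n=B^{N+1}$. Index its coordinates by the words of length $N+1$ over $\{1,\dots,B\}$. For a word $v$ of length $|v|\le N+1$, let $x[v]$ be the sum of the coordinates whose index begins with $v$.

For a word $\sigma$ of length $N+1$, let $x^\sigma$ be the corresponding vertex of $Q$, and put
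$$a_0=1,\qquad a_k(x)=x[\sigma_1\dots\sigma_k]\ \ (1\le k\le N+1),\qquad m_k=a_k-a_{k+1}\ \ (0\le k\le N).$$
On $Q$ we have $m_k\ge0$ and $\sum_k m_k\le1$.

Define
$$\chi(\beta)=\beta+(1-\beta)\ln(1-\beta),\qquad \Pi(a,b)=(a+\gamma)\,\chi\Big(\frac b{a+\gamma}\Big).$$
For $k=1,\dots,N$, let
$$d_k(x)=\sum_{|v|=k}\Big[(1+\theta)\,\psi(x[v])+\frac{1+1/\theta}{\Lambda}\sum_{j=1}^B\Pi\big(x[v],x[vj]\big)\Big].\tag{11}$$
These functions are analytic near $Q$ and do not depend on $\sigma$.

**Lemma 3.** *For every $\sigma$ and $1\le k\le N$, the following hold on $Q$:*

(a) *$d_k$ and $d_k-\psi(m_k)$ are convex, and $d_N$ is strictly convex;*

(b) $\max\{0,\,(1+\theta)a_k-12/\Lambda\}\le d_k\le1+\theta+2/(\theta\Lambda)$;

(c) $D_{d_k}\le16/\theta$.

*Proof.* (a) Take $0\le b\le a$ and a direction $(\dot a,\dot b)$. Put $A=a+\gamma$, $\beta=b/A\in[0,1)$ and $z=\dot b-\beta\dot a$. Since $\chi''=1/(1-\beta)$, the second derivatives of $\psi(a)$ and $\Pi(a,b)$ in this direction are
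$$\frac{\dot a^2}{\Lambda A}\qquad\text{and}\qquad\frac{z^2}{(1-\beta)A}.$$
So every summand in (11) is convex. The second derivative of $\psi(a-b)$ is
$$\frac{((1-\beta)\dot a-z)^2}{\Lambda(1-\beta)A}\le(1+\theta)\frac{\dot a^2}{\Lambda A}+\frac{1+1/\theta}{\Lambda}\,\frac{z^2}{(1-\beta)A}.$$
Applying this with $a=a_k$ and $b=a_{k+1}$ shows that $d_k-\psi(m_k)$ is convex.

If the second derivative of $d_N$ vanishes in a direction $\xi$, then $\xi[v]=0$ for all $|v|=N$. The terms $\Pi$ then force $\xi[vj]=0$ for all $v$ and $j$, so $\xi=0$.

(b) Since $0\le\chi(\beta)\le\beta$, we have $0\le\Pi(a,b)\le b$. It remains to apply Lemma 2(a) and $\sum_{|v|=k}x[v]=1$.

(c) Fix $v$ with $|v|=k$ and put $\beta_i=x[vi]/(x[v]+\gamma)$. The partial derivative of $d_k$ in a coordinate whose index begins with $vj$ is
$$(1+\theta)\psi'(x[v])+\frac{1+1/\theta}\Lambda\Big[\chi'(\beta_j)+\sum_i\big(\chi(\beta_i)-\beta_i\chi'(\beta_i)\big)\Big].$$
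We have $\sum_i\beta_i\le1/(1+\gamma)$, and therefore $0\le\chi'(\beta_i)=-\ln(1-\beta_i)\le\Lambda$. Also $-\Lambda\beta_i\le\chi(\beta_i)-\beta_i\chi'(\beta_i)\le0$. So the bracket lies in $[-\Lambda,\Lambda]$, and $\|\nabla d_k\|_\infty\le4/\theta$. Consequently
$$D_{d_k}(y,x)\le\langle\nabla d_k(y)-\nabla d_k(x),y-x\rangle\le16/\theta .\qquad\square$$

Now fix numbers $u_0>\dots>u_N>0$ and $w_1,\dots,w_N>0$. Put $c_k=u_{k-1}-u_k$ for $k\le N$ and $c_{N+1}=u_N$, so that $\sum_{k=1}^{N+1}c_k=u_0$. For a prox function $d$ that does not depend on $\sigma$, define
$$h_\sigma=u_0m_0+\sum_{k=1}^Nu_k\varphi(m_k),\qquad f_\sigma=h_\sigma+\mu d.\tag{12}$$
The function $h_\sigma$ is convex, so $f_\sigma$ satisfies (2). Moreover, $0\le h_\sigma\le u_0$ on $Q$ and $h_\sigma(x^\sigma)=0$. Summation by parts gives
$$h_\sigma=u_0-\sum_{k=1}^{N+1}c_ka_k+\sum_{k=1}^Nu_k\rho(m_k).\tag{13}$$

In the proofs of the lower bounds, $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$, for fixed $N,\theta,u_k,w_k$, uniformly in $B$, $\sigma$ and $x$. By (13) and Lemma 2(a),
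$$h_\sigma(x)\ge u_0-\sum_{k=1}^Nc_ka_k(x)-o(1)\qquad\text{whenever }a_{N+1}(x)<\gamma.\tag{14}$$

**Lemma 4.** *Suppose that $d-\sum_{k=1}^Nw_kd_k$ is convex on $Q$, and that $\omega$ is a modulus with $u_k\le\omega(w_k)$ for $1\le k\le N$. Then, for all $x,y\in Q$,*
$$\sum_{k=1}^Nw_kD_\psi\big(m_k(y),m_k(x)\big)\le V(y,x),\qquad D_{h_\sigma}(y,x)\le\omega(V(y,x)).$$

*Proof.* The first inequality follows from Lemma 3(a), since $m_k$ is linear. Put $D_k=D_\varphi(m_k(y),m_k(x))\ge0$. By Lemma 2(b), $\sum_kw_kD_k\le V(y,x)$ and
$$S:=\sum_{k=1}^ND_k\le(1-1/\Lambda)\sum_km_k(y)+\frac1\Lambda\sum_km_k(x)\le1 .$$
Thus $D_1,\dots,D_N,1-S$ are the weights of a convex combination. Jensen's inequality gives
$$D_{h_\sigma}(y,x)=\sum_ku_kD_k\le\sum_kD_k\,\omega(w_k)+(1-S)\,\omega(0)\le\omega\Big(\sum_kD_kw_k\Big)\le\omega(V(y,x)).\qquad\square$$

**Lemma 5.** *Let $\sigma$ be uniformly random, and apply any $N$-step method to $f_\sigma$. With probability at least $1-\frac{N+1}{B\gamma}$, all its points satisfy $a_{N+1}(y_i)<\gamma$.*

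*Proof.* For $1\le i\le N$, the function $h^i=u_0m_0+\sum_{k=1}^{i-1}u_k\varphi(m_k)$ depends only on $\sigma_1,\dots,\sigma_i$. If $x\in Q$ and $a_i(x)<\gamma$, then $m_k(x)<\gamma$ for all $k\ge i$. In that case $h_\sigma=h^i$ in a neighbourhood of $x$.

Fix the random seed of the method. Consider an auxiliary run in which query number $i$ is answered using $h^i+\mu d$. In this run, $y_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, for each $i\le N+1$. At most $1/\gamma$ letters $j$ satisfy $y_i[\sigma_1\dots\sigma_{i-1}j]\ge\gamma$. Hence
$$\mathbb P\{a_i(y_i)\ge\gamma\}\le\frac1{B\gamma}.$$
Outside the union of these $N+1$ events, the auxiliary and the true run coincide, by induction on $i$. In that case $a_{N+1}(y_i)\le a_i(y_i)<\gamma$ for all $i$. Averaging over the seed completes the proof. □

This argument also justifies Remark 2. It uses only the local coincidence of $h_\sigma$ and $h^i$. With $J$ parallel queries per step, the failure probability is multiplied by $J$, which is compensated by increasing $B$. Finally, the prox functions used below are invariant under automorphisms of the tree, so $\min_Qf_\sigma$ does not depend on $\sigma$.

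## Appendix B. The proof of Theorem 1

**Upper bound.** We show by induction that the steps of Algorithm 1 are well defined and that
$$b_k+\mu V(x_*,x_k)\le f_*.\tag{15}$$
For $k=0$ this is (5); it is trivial if $\Delta=\infty$. Assume (15). Then $\ell_k(x_k)=f(x_k)\ge b_k$, so the problem in item 3 is feasible.

Put $F(x)=\max\{b_k,\ell_k(x)\}+\mu V(x,x_k)$. If $\ell_k(x)<b_k$, the segment $[x_k,x]$ contains a point $x'$ with $\ell_k(x')=b_k$. By convexity $V(x',x_k)\le V(x,x_k)$, so $F(x')\le F(x)$. Therefore $x_{k+1}$ minimizes $F$ on all of $Q$, and $F(x_{k+1})=b_{k+1}$.

By (2) and (15), $F(x_*)\le f_*$. Lemma 1 now gives (15) for $k+1$.

Put $e_k=\min_{i\le k}f(x_i)-b_k$, so that $0\le\min_{i\le k}f(x_i)-f_*\le e_k$. With $t=V(x_{k+1},x_k)$, we have
$$b_{k+1}=\ell_k(x_{k+1})+\mu t\ge b_k+\mu t.\tag{16}$$
By (4), $f(x_{k+1})\le b_{k+1}+\omega(t)$. Hence
$$e_{k+1}\le\min\{e_k-\mu t,\ \omega(t)\}.$$
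Suppose $e_k\le u_k$. If $t\ge w_{k+1}$, the first entry is at most $u_{k+1}$. If $t<w_{k+1}$, the second entry is at most $u_{k+1}$. Since $e_0=u_0$, we obtain $e_N\le u_N$. The points $x_0,\dots,x_N$ are generated with $N$ oracle calls.

**Lower bound.** Take $u_k,w_k$ from (6), so that $c_k=\mu w_k$ for $k\le N$. In (12), use
$$d=\sum_{k=1}^Nw_kd_k,\qquad x_0=\arg\min_Qd .$$
This prox function is analytic and strictly convex. By Lemma 4, every $f_\sigma$ satisfies (4).

The optimality of $x_0$ gives $V(x,x_0)\le d(x)-d(x_0)$. Hence, for every $x\in Q$,
$$f_\sigma(x_0)-f_\sigma(x)+\mu V(x,x_0)\le h_\sigma(x_0)-h_\sigma(x)\le u_0=\Delta,$$
which proves (5). By Lemma 3(b),
$$\mu V(x,x_0)\le\mu d(x)\le(1+\theta)(u_0-u_N)+o(1).\tag{17}$$

Lemma 3(b) also gives $\mu d\ge\sum_{k\le N}c_ka_k-o(1)$. Adding (14), we get $f_\sigma(x)\ge u_0-o(1)$ whenever $a_{N+1}(x)<\gamma$. On the other hand, $\min_Qf_\sigma\le f_\sigma(x^\sigma)=\mu d(x^\sigma)$, which is bounded in (17). Therefore
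$$f_\sigma(x)-\min_Qf_\sigma\ge u_N-\theta u_0-o(1)\qquad\text{whenever }a_{N+1}(x)<\gamma .$$

Choose $\theta$ small, then $\gamma$ small, and then $B\ge(N+1)/(\gamma\eta)$. Lemma 5 and (17) give statement 2. Since the error is nonnegative, $\operatorname{Risk}_N\ge(1-\eta)(u_N-\eta)$ for all small $\eta>0$. □

## Appendix C. The proof of Theorem 2

Put $p=1-\mu/L$.

**Upper bound.** Let $x_{k+1}$ minimize $\langle g_\delta(x_k),x\rangle+LV(x,x_k)$ on $Q$. Apply the right inequality in (7), then Lemma 1, and then the left inequality in (7). This gives
$$f(x_{k+1})-f_*-\delta\le Lp\,V(x_*,x_k)-LV(x_*,x_{k+1}).$$
Multiply by $p^{-(k+1)}$ and sum over $k<N$. Since $\sum_{k=1}^Np^{-k}=\frac L\mu(p^{-N}-1)$, the error is at most the right-hand side of (8).

**Lower bound.** Apply statement 2 of Theorem 1 with
$$\omega(t)=(L-\mu)t+\delta,\qquad\Delta=\delta+\frac{\mu R^2}{(1+\eta)(1-p^N)}.$$
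By (4), the exact oracle of each hard functional satisfies (7). The recursion (6) gives $u_k-\delta=p^k(\Delta-\delta)$. Hence $(1+\eta)(u_0-u_N)=\mu R^2$, and so $V(x_*,x_0)\le R^2$. Finally,
$$u_N=\delta+\frac{\mu R^2}{(1+\eta)(p^{-N}-1)} .$$
Letting $\eta\to0$ completes the proof. □

## Appendix D. The proof of Theorem 3

When $L=\infty$, terms containing $L$ are omitted from minima and maxima. Put
$$\Gamma(u)=\mu\max\Big\{\frac uL,\frac{u^2}{2M^2}\Big\}.$$
Direct integration and (9) give
$$T(\varepsilon)=\int_\varepsilon^\infty\frac{du}{\Gamma(u)},\qquad\min\Big\{\frac L\mu,\frac{2M^2}{\mu\varepsilon}\Big\}\le T(\varepsilon)\le\frac{2M^2}{\mu\varepsilon}.\tag{18}$$

**Upper bound.** Relations (15) and (16) use only (2), so they remain valid with $\Delta=\infty$. With $t=V(x_{k+1},x_k)$, condition (3) and relative smoothness give
$$f(x_k)-b_{k+1}\le M\sqrt{2t}-\mu t,\qquad f(x_{k+1})-b_{k+1}\le Lt-\mu t .$$
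Therefore
$$e_{k+1}\le\min\{e_k,\ M\sqrt{2t},\ Lt\}-\mu t .$$
In particular, $e_k\le M^2/(2\mu)$ for all $k\ge1$.

For $k\ge1$, put $t_*=\Gamma(e_k)/\mu$. Then $t_*\le M^2/(2\mu^2)$ and $\min\{M\sqrt{2t_*},Lt_*\}=e_k$. The function $\min\{M\sqrt{2t},Lt\}-\mu t$ is nondecreasing on $[0,t_*]$. In both cases $t\le t_*$ and $t\ge t_*$, we thus obtain
$$e_{k+1}\le e_k-\Gamma(e_k).$$
Since $\Gamma$ is increasing, $T(e_{k+1})\ge T(e_k)+1$, where $T(0)=\infty$. By (18), $T(e_1)\ge1$. Hence $T(e_N)\ge N$, and $e_N\le\varepsilon$ for $N=\lceil T(\varepsilon)\rceil$.

**Lower bound.** We may assume $\theta<1/24$. The same $\theta$ is used in the construction of Appendix A.

*1. Choice of the levels.* Put
$$\lambda=(1-6\theta)^{-1}(1-7\theta)^{-2},\qquad U=\theta^3M^2/\mu,\qquad\bar u_0=\frac{\varepsilon}{1-2\theta},\qquad\bar u_{j+1}=\bar u_j+\lambda\Gamma(\bar u_j).$$
Since $\varepsilon\le\theta U$, we have $\bar u_0\le U$. Let $N$ be the last index with $\bar u_N\le U$. Each step decreases $T$ by at most $\lambda$, so
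$$\lambda(N+1)\ge T(\bar u_0)-T(U).$$
The inequality $\Gamma(cu)\le c^2\Gamma(u)$ for $c\ge1$ gives $T(\bar u_0)\ge(1-2\theta)T(\varepsilon)$. By (18), $T(\varepsilon)\ge\theta^{-4}$ and $T(U)\le2\theta^{-3}\le2\theta T(\varepsilon)$. Consequently
$$N+1\ge(1-20\theta)(1-4\theta)T(\varepsilon)\ge(1-24\theta)T(\varepsilon).\tag{19}$$
The middle expression exceeds $2$, so $N\ge1$. It suffices to prove that $\operatorname{Risk}_N>\varepsilon$.

Put $u_k=\bar u_{N-k}$, so that $c_k=\lambda\Gamma(u_k)$ for $1\le k\le N$. Define
$$w_k=\frac{(1-6\theta)c_k}{\mu}=\frac{\Gamma(u_k)}{\mu(1-7\theta)^2},\qquad\omega(t)=\min\big\{(L-\mu)t,\ (1-7\theta)M\sqrt{2t}\big\}.$$
Since $L-\mu\ge(1-7\theta)^2L$, we have $u_k\le\omega(w_k)$. Note also that
$$\mu u_0/\theta\le\theta^2M^2.\tag{20}$$

*2. The prox function.* Let $q_k(x)=\sum_{|v|=k}x[v]^2$. In (12), use
$$d=\sum_{k=1}^Nw_kd_k+\frac\theta\mu\Big(\sum_{k=1}^Nc_kd_k^2+\sum_{k=1}^{N+1}c_kq_k\Big).\tag{21}$$
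Take $\gamma$ so small that $0\le d_k\le2$ on $Q$. All terms in (21) are convex, so Lemma 4 applies and gives $D_{h_\sigma}\le\omega(V)$. In particular, $f_\sigma$ is $L$-relatively smooth.

*3. Relative Lipschitz continuity.* Fix $x,y\in Q$ and write $V=V(y,x)$. Then
$$\langle\nabla f_\sigma(x),x-y\rangle=D_{h_\sigma}(y,x)+\mu V+f_\sigma(x)-f_\sigma(y).\tag{22}$$
The first term is at most $(1-7\theta)M\sqrt{2V}$.

Put $\xi_k=|d_k(y)-d_k(x)|\le2$ and $\zeta_k=\sqrt{q_k(y-x)}\le\sqrt2$. We have
$$D_{d_k^2}(y,x)=\xi_k^2+2d_k(x)D_{d_k}(y,x),\qquad D_{q_k}(y,x)=\zeta_k^2 .$$
Let $E=\sum_{k\le N}c_k\xi_k^2+\sum_{k\le N+1}c_k\zeta_k^2$. Using Lemma 3(c), we obtain
$$\theta E\le\mu V\le u_0\Big(\frac{16}\theta+\theta\Big(6+\frac{64}\theta\Big)\Big)\le\frac{32u_0}\theta .$$
Together with (20), this bounds the second term of (22):
$$\mu V\le\sqrt{32\mu u_0V/\theta}\le4\theta M\sqrt{2V}.\tag{23}$$

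To bound $f_\sigma(x)-f_\sigma(y)$, we use (13). Between $x$ and $y$, the functions $a_k$, $q_k$ and $d_k^2$ change by at most $\zeta_k$, $2\zeta_k$ and $4\xi_k$, respectively. The changes of $\mu d$ and of $\sum_kc_ka_k$ therefore total at most
$$(1+4\theta)\Big(\sum_{k\le N}c_k\xi_k+\sum_{k\le N+1}c_k\zeta_k\Big)\le2\sqrt{u_0E}\le2\theta M\sqrt{2V}.\tag{24}$$
Here we used the Cauchy–Schwarz inequality, $1+4\theta\le\sqrt2$, $\theta E\le\mu V$ and (20).

By Lemma 2(c) and the first inequality of Lemma 4, the remaining sum $\sum_ku_k\rho(m_k)$ changes by at most
$$\frac6{\sqrt\Lambda}\sum_{k=1}^N\frac{u_k}{\sqrt{w_k}}\,\sqrt V\le\theta M\sqrt{2V},$$
provided $\gamma$ is small enough. Adding the four bounds in (22) gives $M\sqrt{2V}$. Thus $f_\sigma$ satisfies (3).

*4. The error.* Consider the convex quadratic
$$P(a)=-a+(1-6\theta)(1+\theta)\,a+\theta\big((1+\theta)^2+1\big)a^2 .$$
Since $P'(1)=-\theta-2\theta^2+2\theta^3<0$, we have $P(a)\ge P(1)$ on $[0,1]$.

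Let $a_{N+1}(x)<\gamma$. By (14), Lemma 3(b) and $q_k\ge a_k^2$,
$$f_\sigma(x)\ge u_0+\sum_{k=1}^Nc_kP(a_k(x))-o(1)\ge u_0+P(1)(u_0-u_N)-o(1).$$
The upper bound in Lemma 3(b) and $q_k(x^\sigma)=1$ give
$$f_\sigma(x^\sigma)=\mu d(x^\sigma)\le(P(1)+1)(u_0-u_N)+\theta u_N+o(1).$$
Subtracting, we find
$$f_\sigma(x)-\min_Qf_\sigma\ge(1-\theta)u_N-o(1)=\frac{1-\theta}{1-2\theta}\,\varepsilon-o(1).$$

Choose $\gamma$ small and then $B$ large. By Lemma 5, the expected error of every $N$-step method on a random $f_\sigma$ is at least a fixed number greater than $\varepsilon$. Hence $\mathcal N(\varepsilon)\ge N+1$, and (19) completes the proof. □

## Appendix E. The proof of Theorem 4

Let $x_{k+1}$ minimize $\tau_k\langle\nabla f(x_k),x\rangle+V(x,x_k)$ on $Q$, and put $z_k=\mu V(x_*,x_k)$. Lemma 1, condition (3) and the inequality $\tau M\sqrt{2t}-t\le\tau^2M^2/2$ give
$$z_{k+1}\le z_k-\mu\tau_k\langle\nabla f(x_k),x_k-x_*\rangle+\mu\tau_k^2M^2/2 .$$
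By (2), $f-\mu d$ is convex. So Lemma 1 gives $f(x_k)-f_*\ge\mu V(x_k,x_*)\ge\alpha z_k$. If $f(x_k)-f_*>\varepsilon$, another application of (2) yields
$$\langle\nabla f(x_k),x_k-x_*\rangle\ge G(z_k),\qquad G(z)=z+\max\{\varepsilon,\alpha z\}.\tag{25}$$

Take $\tau_0=1/((1+\alpha)\mu)$ and $\bar z_1=M^2/(2\mu(1+\alpha)^2)$. For $k\ge1$, as long as $\bar z_k\ge0$, put
$$\tau_k=\frac{G(\bar z_k)}{M^2},\qquad\bar z_{k+1}=\bar z_k-\frac{\mu G(\bar z_k)^2}{2M^2}.$$
Since $G(\bar z_k)\le(1+\alpha)\bar z_1+\varepsilon$ and $\varepsilon\le M^2/(4\mu)$, we have $(1+\alpha)\mu\tau_k\le1$. Hence $z\mapsto z-\mu\tau_kG(z)$ is nondecreasing.

Suppose that none of $x_0,\dots,x_k$ is an $\varepsilon$-solution. The choice of $\tau_0$ gives $z_1\le\bar z_1$, and induction gives $0\le z_{k+1}\le\bar z_{k+1}$. As $G$ is increasing, each interval $[\bar z_{i+1},\bar z_i]$, $1\le i\le k$, contributes at least $1$ to the following integral. Therefore
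$$k\le\int_0^\infty\frac{2M^2\,dz}{\mu G(z)^2}=\frac{2(1+2\alpha)}{(1+\alpha)^2}\,\frac{M^2}{\mu\varepsilon}.$$
Generating $x_k$ takes $k$ oracle calls, which proves the theorem. □

**Proof of Remark 4.** For the upper bound, run the same scheme with $\alpha=0$, using $\nabla g(x_k)$ in place of $\nabla f(x_k)$ whenever $g(x_k)>\varepsilon$. On such steps, (2) and $g(x_*)\le0$ give
$$\langle\nabla g(x_k),x_k-x_*\rangle\ge\varepsilon+z_k .$$
On the other steps, (25) holds unless $x_k$ is an $\varepsilon$-solution. Hence $1+2M^2/(\mu\varepsilon)$ iterations suffice.

For the lower bound, take the problems of Appendix D with $L=\infty$ and add the constraint $g=\mu d-\mu\max_Qd-1$. It is strictly satisfied on all of $Q$ and does not depend on $\sigma$. It satisfies (2), and it satisfies (3) by (23) and (24). So the lower bound of Theorem 3 applies unchanged. □
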